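\documentclass[a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,parskip}
\usepackage[square,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\repu}{RePU}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\FS}{\mathscr{F}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sharp Sobolev-type inequalities between Barron spaces\\ of different order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
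\maketitle

\begin{abstract}
\noindent The Barron spaces of the rectified power units $\repu_s$ are nested, and for this reason they are often compared with Sobolev spaces. We determine how far this comparison goes in high dimension. On every symmetric convex domain we prove an interpolation inequality, an inverse inequality for polynomials, a Poincar\'e inequality and an interior elliptic estimate between Barron norms of real order. On the Euclidean ball the constants do not depend on the dimension $d$. On the cube $[-1,1]^d$, the usual domain of the theory, each order gained costs a factor $\sqrt d$, and all the resulting exponents are optimal. To show this we construct, for every $\tau>0$, polynomials of bounded degree whose Barron norm of order $s$ is $d^{\min(s,\tau)/2}$ for all $s\geq0$, up to an arbitrarily small power of $d$. It follows that on the cube the known embeddings generate every dimension-free multiplicative inequality between these norms. All results also hold for spectral Barron spaces.
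\\ \\
\textbf{keywords: }Neural networks, Barron spaces, rectified power unit, interpolation inequality, dimension dependence, Riesz products
\end{abstract}

\section{Introduction}
An infinitely wide shallow neural network of order $s\geq 0$ on a domain $\X\subset\R^d$ is a function
\begin{equation}\label{eq:network}
    f(x)=\int_{\R^{d+1}}\repu_s(\ip{x}{w}+b)\,d\mu(w,b),\qquad x\in\X,
\end{equation}
where $\mu$ is a finite signed measure, $\repu_s(z)=z^s$ for $z>0$ and $\repu_s(z)=0$ otherwise. The orders $0$, $1$ and $2$ give the step function, the ReLU and the squared ReLU. On the cube $\X=[-1,1]^d$ the Barron norm of order $s$ is
\begin{equation}
    \norm{f}_{\B_s}=\inf\int_{\R^{d+1}}(\norm{w}_{\ell^1}+|b|)^s\,d|\mu|(w,b),
\end{equation}
with $\mu$ ranging over the measures that satisfy \eqref{eq:network}. These norms are used because they control approximation and generalization errors with little or no dependence on $d$. An estimate between them is therefore only as useful as its dependence on the dimension.

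\citet{heeringa} proved that $\B_t\hookrightarrow\B_s$ for $s\leq t$, with a constant independent of $d$. They likened this hierarchy to that of the Sobolev spaces $H^s$, and proposed that raising $s$ could play the role that higher regularity plays for partial differential equations. However, the embeddings only lower the order. Most uses of the Sobolev scale need estimates that raise it: a norm is bounded by interpolation between a weaker and a stronger one, all norms are comparable on polynomials, and a function is smoother than its gradient or its Laplacian. We ask whether the Barron hierarchy has these properties, and at what price in the dimension.

The obstacle is that a function on a bounded domain has many representations \eqref{eq:network}. The measure that is best for one order need not resemble the measure that is best for another. We will see that on the cube this has a polynomial effect on the norms.

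\subsection{Related work}
Barron spaces originate in the work of \citet{barron}, and were developed in the form \eqref{eq:network} in \citep{bach,emw}. The embedding $\B_1\hookrightarrow\B_0$ is due to \citet{caragea}, and the hierarchy for all real orders to \citet{heeringa}. Their push-forward method was extended to general weights and activation functions by \citet{luzhang}. For integer $s\geq1$, \citet{wu} placed $\B_s$ between the spectral Barron spaces of orders $s+1$ and $s-\delta$, with dimension-free constants. Each of these results compares two norms of the same function, by converting one representation into another.

On the whole of $\R^d$ the representing measure is essentially unique. It is given by the Radon transform for $\repu$ networks \citep{ongie,parhi} and by the Fourier transform for spectral Barron spaces. For the latter, the interpolation inequality on $\R^d$ is H\"older's inequality and has constant one \citep[Proposition 2.1]{choulli}. Related results on the torus are in \citep{choulli2}. On a bounded domain the norms are quotient norms \citep{siegelxu}, and this argument is not available. We know of no earlier interpolation inequality between the spaces $\B_s$ on a multivariate bounded domain, nor of a lower bound for its constant.

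Elliptic equations with Barron data are studied in \citep{ew,woj} for the ReLU, and in \citep{choulli,chen} for spectral Barron spaces. The elliptic estimate below is an interior one. Its point is the exact dependence on $d$.

\subsection{Our contribution}
Let $\X\subset\R^d$ be compact, convex and symmetric about the origin, and suppose that
\begin{equation}\label{eq:kappa}
    B\subseteq\X\subseteq\kappa B,
\end{equation}
where $B$ is the closed Euclidean unit ball. Thus $\kappa=1$ for the ball and $\kappa=\sqrt d$ for the cube. Weights are measured in the norm dual to $\X$, which for the cube is the $\ell^1$ norm. We write $\norm{\cdot}_s$ for either the Barron norm $\norm{\cdot}_{\B_s}$ or the spectral Barron norm $\norm{\cdot}_{\FS_s}$, with the same choice throughout a statement. The definitions, including the one for vector fields, are in Section~\ref{sec:spaces}.

\begin{theorem}\label{th:main}
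Let $0\leq r<s<t$. The following hold with constants that depend only on the orders.
\begin{enumerate}
    \item If $\norm{f}_t<\infty$ and $\theta=\frac{t-s}{t-r}$, then
    \[\norm{f}_s\lesssim\big(\kappa^{s-r}\norm{f}_r\big)^{\theta}\,\norm{f}_t^{1-\theta}.\]
    \item If $p$ is a polynomial of degree at most $m\in\N$, then
    \[\norm{p}_s\lesssim m^{2(s-r)}\kappa^{s-r}\norm{p}_r.\]
    \item If $s<r+1$ and $f$ is Lipschitz continuous, then
    \[\norm{f-f(0)}_s\lesssim\kappa^{s-r}\norm{\nabla f}_r.\]
    \item If $s\geq2$ and $f$ is continuous, then
    \[\norm{f(\cdot/2)}_s\lesssim\kappa^{s-r}\norm{f}_r+\kappa^2\norm{\Delta f}_{s-2}.\]
\end{enumerate}
Moreover, for every choice of orders, each statement fails on the cubes $[-1,1]^d$ if an exponent of $\kappa=\sqrt d$ is lowered. In point 2 this remains so if the constant may depend on $m$.
\end{theorem}

On the ball, the hierarchy thus has all four Sobolev properties with dimension-free constants. On the cube it has them in each fixed dimension, but the best constant in the interpolation inequality is
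\begin{equation}
    d^{\frac{(s-r)(t-s)}{2(t-r)}+o(1)}.
\end{equation}
For instance, bounding the ReLU norm by the geometric mean of the step and squared ReLU norms costs $d^{1/4+o(1)}$. Points 1 to 3 are invariant under linear changes of variables. By John's theorem they hold with $\kappa\leq\sqrt d$ on every symmetric convex body, so no such body has a worse exponent than the cube.

The optimality of the factor $\kappa^{s-r}$ in all four points comes from one family of examples.

\begin{theorem}\label{th:example}
Let $\tau,\epsilon>0$. There is an $m\in\N$ and, for every large $d$, a homogeneous multilinear polynomial $p_d$ of degree $m$ on $[-1,1]^d$ such that for all $s\geq0$
\begin{equation}\label{eq:profile}
    d^{\frac{\min(s,\tau)}{2}-\epsilon}\lesssim\norm{p_d}_s\lesssim d^{\frac{\min(s,\tau)}{2}+\epsilon},
    \qquad \norm{\nabla p_d}_s\lesssim d^{\frac s2+\epsilon}.
\end{equation}
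The constants depend only on $s$, $\tau$ and $\epsilon$.
\end{theorem}

In a Sobolev scale the logarithm of the norm is a convex function of the order. For $p_d$ it is, to leading order, concave with a corner at an arbitrary point $\tau$. The reason is that $p_d$ has two unrelated exact representations. One has mass about $1$ and frequencies of $\ell^1$ norm about $\sqrt d$. The other has mass about $d^{\tau/2}$ and frequencies of norm about $1$. For large $\tau$, the ReLU norm of $p_d$ is smaller than the absolute sum of its coefficients by an arbitrarily large power of $d$. In Corollary~\ref{cor:all} we use the two theorems to list all dimension-free multiplicative inequalities between Barron norms, on the ball and on the cube.

The inequalities are proved in Section~\ref{sec:convex}. The main idea is to mollify with a signed kernel whose one-dimensional marginals all equal one fixed density. This operation is defined on functions, so it does not depend on the representation, and it acts on every representation as a push-forward. The kernel is classical in the theory of the Radon transform \citep{helgason}, and point 3 uses it in the averaged Poincar\'e operator, for which see \citep{costabel}.

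Theorem~\ref{th:example} is proved in Section~\ref{sec:cube} and applied in Section~\ref{sec:sharp}. Its representation of small mass is obtained from the linear term of a Gaussian Riesz product. Isolating such a term by varying a parameter is a device from the theory of Sidon sets \citep{drury,mela}, and Gaussians rotated by a Hadamard matrix appear in the forrelation problem \citep{aaronson}. The device usually leaves an error. Here the error can be absorbed exactly, because the coefficients of the high order terms nearly cancel.

\subsection{Notation}
The Euclidean norm is $|\cdot|$, the pairing $\ip{\cdot}{\cdot}$ is bilinear, and $\N=\{1,2,\dots\}$. The constants implied by $\lesssim$ and $\asymp$ never depend on $d$, $\X$ or $\kappa$. Fourier transforms are normalized by $f(x)=\int\hat f(\xi)\e^{\iu\ip{x}{\xi}}d\xi$. For a polynomial $p$, we let $|p|_1$ be the sum of the absolute values of its coefficients. We fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$.

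For a polynomial $Q$ of degree at most $m$ with values in a normed space, we use the inequalities of Markov and Bernstein,
\begin{equation}\label{eq:MB}
    \max_{[0,1]}\norm{Q'}\leq2m^2\max_{[0,1]}\norm{Q},\qquad \norm{Q'(0)}\leq m\max_{[-1,1]}\norm{Q}.
\end{equation}
They follow from the scalar case \citep{borwein} by the Hahn--Banach theorem.

\section{Inequalities between Barron spaces on convex domains}\label{sec:convex}
In Section~\ref{sec:spaces} we define the norms and reduce operator bounds to bounds on single smooth neurons. The smoothing operator is constructed in Section~\ref{sec:smoothing}. Points 1 and 2 of Theorem~\ref{th:main} follow in Section~\ref{sec:interpolation}, and points 3 and 4 in Section~\ref{sec:derivatives}.

\subsection{Barron spaces}\label{sec:spaces}
Put $\norm{w}=\max_{x\in\X}|\ip{x}{w}|$. By \eqref{eq:kappa}, we have $|w|\leq\norm{w}\leq\kappa|w|$ for $w\in\R^d$. Define
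\begin{equation}
    \norm{f}_{\B_s}=\inf\int(\norm{w}+|b|)^s\,d|\mu|(w,b),\qquad
    \norm{f}_{\FS_s}=\inf\int(1+\norm{\xi})^s\,d|\nu|(\xi).
\end{equation}
The first infimum is over the real measures in \eqref{eq:network}. By homogeneity we may take them on $\Sigma=\{\norm{w}+|b|=1\}$. The second is over the complex measures with $f(x)=\int\e^{\iu\ip{x}{\xi}}d\nu(\xi)$ on $\X$. For its agreement with the definition by integrable extensions, see \citep{siegelxu}.

For a vector field we use vector measures $a\,d\mu$, with $\mu\geq0$ and $a$ a Borel map into $\R^d$ or $\mathbb{C}^d$, and replace the total variation by $\norm{a}\,d\mu$. On the cube this gives $\norm{\nabla f}_s\leq\sum_j\norm{\partial_jf}_s$. The derivatives in Theorem~\ref{th:main} are distributional derivatives in the interior of $\X$, and their representations need only hold almost everywhere.

The norm $\norm{\cdot}_{\FS_s}$ is submultiplicative. Both families satisfy
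\begin{equation}\label{eq:basic}
    \sup_\X|f|\leq\norm{f}_s,\qquad\norm{1}_s=1,\qquad\norm{f(\cdot/2)}_s\leq\norm{f}_s,\qquad\norm{f}_r\lesssim\norm{f}_s\quad(r\leq s).
\end{equation}
For $\B_s$, the last bound is the hierarchy of \citet{heeringa}. Their proof applies to any $\X$: for $r<s$ and $z\leq1$, the integral $\int_0^1u^{s-r-1}\repu_r(z-u)\,du$ is a fixed multiple of $\repu_s(z)$.

\begin{lemma}\label{lem:minkowski}
Let $s>0$, and let $f(x)=\int f_\omega(x)\,d\mu(\omega)$ converge absolutely for all $x\in\X$. If $\norm{f_\omega}_s\leq M(\omega)$ with $M$ measurable, then $\norm{f}_s\leq\int M\,d|\mu|$.
\end{lemma}
\begin{proof}
For fixed $x$, the function $\repu_s(\ip{x}{w}+b)$ is in $C(\Sigma)$, and $(1+\norm{\xi})^{-s}\e^{\iu\ip{x}{\xi}}$ is in $C_0(\R^d)$. In either case, let $U$ be the set of functions obtained by integrating against measures of total variation at most one. By weak$^*$ compactness, $U$ is compact for pointwise convergence. It is absolutely convex and lies between the open and the closed unit ball of $\norm{\cdot}_s$.

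Suppose that $c>\int M\,d|\mu|$ and $f\notin cU$. By the Hahn--Banach theorem, some finite linear combination $L$ of point evaluations has $|L|\leq1$ on $U$ and $|Lf|>c$. This contradicts $|Lf_\omega|\leq M(\omega)$.
\end{proof}

For the norms $\B_s$, a \emph{profile} is a real Schwartz function on $\R$. For the norms $\FS_s$, it is a Schwartz function or a multiple of $\e^{\iu z}$. If $\varphi$ is a profile, we call $\psi(x)=\varphi(\ip{x}{w}+b)$ a \emph{smooth neuron} with \emph{frequency} $\Lambda=1+\norm{w}$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:neuron}
Let $s>0$, $a\in\R^d$ and $j\in\N\cup\{0\}$. A smooth neuron $\psi$ with frequency $\Lambda$ satisfies
\begin{equation}
    \norm{\ip{\cdot}{a}^j\psi}_s\lesssim\norm{a}^j\Lambda^s.
\end{equation}
The constant depends only on $s$, $j$ and the profile, and is uniform over bounded subsets of the Schwartz space. If $j=0$, then $s=0$ is also allowed.
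\end{lemma}

A $\repu$ neuron is a sum of smooth neurons. Fix a smooth $\varphi_0\geq0$ supported in $(\frac12,2)$ with $\sum_{j\in\mathbb{Z}}\varphi_0(2^jz)=1$ for $z>0$, and put $\varphi_r=\varphi_0\repu_r$. For $(w,b)\in\Sigma$ and $r\geq0$,
\begin{equation}\label{eq:dyadic}
    \repu_r(\ip{x}{w}+b)=\sum_{j\geq0}2^{-jr}\varphi_r\big(2^j(\ip{x}{w}+b)\big),\qquad x\in\X.
\end{equation}
On $\X$ we have $|\ip{x}{w}+b|\geq1-2\norm{w}$. If the $j$th term does not vanish on $\X$, then $2^j(1-2\norm{w})<2$, so its frequency $1+2^j\norm{w}$ lies in $[2^{j-1},2^{j+1}]$.

\begin{lemma}\label{lem:reduction}
Let $Tf(x)=\int_\X f\,d\lambda_x$ for finite signed measures $\lambda_x$. Let $s,\Lambda_0>0$, $r\geq0$ and $\beta<r<\alpha$. Suppose that every smooth neuron $\psi$ with frequency $\Lambda$ satisfies
\begin{equation}\label{eq:hypothesis}
    \norm{T\psi}_s\lesssim\Lambda_0^s\min\big\{(\Lambda/\Lambda_0)^\alpha,(\Lambda/\Lambda_0)^\beta\big\},
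\end{equation}
with a constant depending only on the profile and the exponents. Then $\norm{Tf}_s\lesssim\Lambda_0^{s-r}\norm{f}_r$.
\end{lemma}
\begin{proof}
Let $\omega(\Lambda)$ be the right-hand side of \eqref{eq:hypothesis}. Then $\omega(\Lambda)\leq\Lambda_0^{s-r}\Lambda^r$, and summing two geometric series gives $\sum_j2^{-jr}\omega(2^j)\lesssim\Lambda_0^{s-r}$. The first bound shows that $\norm{T\e^{\iu\ip{\cdot}{\xi}}}_{\FS_s}\lesssim\Lambda_0^{s-r}(1+\norm{\xi})^r$. The second, with \eqref{eq:dyadic} and Lemma~\ref{lem:minkowski}, shows that $\norm{T\repu_r(\ip{\cdot}{w}+b)}_{\B_s}\lesssim\Lambda_0^{s-r}$ on $\Sigma$. By Fubini's theorem, $T$ commutes with integration against a representing measure of $f$. Lemma~\ref{lem:minkowski} completes the proof.
\end{proof}

\subsection{A dimension-free smoothing operator}\label{sec:smoothing}
The marginals of a radial probability density on $B$ have variance at most $1/d$, so an ordinary mollifier barely smooths a neuron. A signed kernel does not have this defect. Fix an even probability density $\rho_1\in C_c^\infty((-1,1))$, independent of $d$.

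\begin{lemma}\label{lem:kernel}
There is a smooth radial function $\rho:\R^d\to\R$ supported in $B$ such that
\begin{align}
    \int g(\ip{y}{w})\rho(y)\,dy&=\int g(|w|u)\rho_1(u)\,du,\label{eq:marginal}\\
    \int y\,g(\ip{y}{w})\rho(y)\,dy&=e_w\int g(|w|u)\,u\rho_1(u)\,du\label{eq:marginal2}
\end{align}
for all $w\in\R^d$ and all locally bounded Borel functions $g$. Here $e_w=w/|w|$ and $e_0=0$.
\end{lemma}
\begin{proof}
The function $F(z)=\int\cos(zu)\rho_1(u)\,du$ is even and entire, with $|F(z)|\leq\e^{|\operatorname{Im}z|}$. If $\zeta\in\mathbb{C}^d$ and $z^2=\ip{\zeta}{\zeta}$, then
\[2(\operatorname{Im}z)^2=|z^2|-\operatorname{Re}z^2\leq2|\operatorname{Im}\zeta|^2.\]
Hence $F(\ip{\zeta}{\zeta}^{1/2})$ is entire and bounded by $\e^{|\operatorname{Im}\zeta|}$. It decays rapidly on $\R^d$. By the Paley--Wiener--Schwartz theorem it equals $\int\e^{\iu\ip{y}{\zeta}}\rho(y)\,dy$ for a smooth $\rho$ supported in $B$, which is real and radial.

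For a unit vector $e$, the push-forward of $\rho\,dy$ along $\ip{\cdot}{e}$ has characteristic function $F$, so it equals $\rho_1\,du$. This gives \eqref{eq:marginal} and the component of \eqref{eq:marginal2} along $w$. The other components vanish by reflection symmetry.
\end{proof}

For $0\leq h\leq1$ define
\begin{equation}
    A_hf(x)=\int f((1-h)x+hy)\rho(y)\,dy,\qquad x\in\X.
\end{equation}
By convexity this involves only the values of $f$ on $\X$. We have $A_0f=f$, and $A_1f$ is constant. By \eqref{eq:marginal}, if $\mu$ represents $f$ in \eqref{eq:network}, then $A_hf$ is represented by the push-forward of $\mu\otimes\rho_1du$ along
\[((w,b),u)\mapsto((1-h)w,\;b+h|w|u).\]
This map does not increase $\norm{w}+|b|$. Likewise $A_h\e^{\iu\ip{\cdot}{\xi}}=F(h|\xi|)\e^{\iu(1-h)\ip{\cdot}{\xi}}$. Therefore
\begin{equation}\label{eq:contraction}
    \norm{A_hf}_s\leq\norm{f}_s.
\end{equation}

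\begin{lemma}\label{lem:averaged}
Let $s>0$, $0<h\leq1$ and $\norm{a}\leq1$, and let $\eta(u)$ be $\rho_1(u)$ or $u\rho_1(u)$. For a smooth neuron $\psi=\varphi(\ip{\cdot}{w}+b)$ with frequency $\Lambda$, the function
\[\psi_{h,\eta}(x)=\int\varphi\big((1-h)\ip{x}{w}+b+h|w|u\big)\eta(u)\,du\]
satisfies
\begin{equation}\label{eq:averaged}
    \norm{\psi_{h,\eta}}_s+\norm{\ip{\cdot}{a}\psi_{h,\eta}}_s\lesssim\min\big\{\Lambda^s,(\kappa/h)^{s+1}\Lambda^{-1}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
The bound $\Lambda^s$ follows from Lemmas~\ref{lem:minkowski} and~\ref{lem:neuron}. It implies the other bound if $\Lambda\leq2\kappa/h$. Otherwise $\norm{w}\geq\Lambda/2$, and $\delta:=h|w|\geq h\Lambda/(2\kappa)>1$. If $\varphi$ is a Schwartz function, a change of variables gives
\[\psi_{h,\eta}(x)=\frac1\delta\int\varphi(v)\,\eta\Big(\frac{v-b-(1-h)\ip{x}{w}}{\delta}\Big)dv.\]
The neurons in this integral have profile $\eta$ and frequency at most $1+\kappa/h$. The same two lemmas bound the left-hand side of \eqref{eq:averaged} by a multiple of $\delta^{-1}(\kappa/h)^s$. If $\varphi(z)=\e^{\iu z}$, then $\psi_{h,\eta}$ is a neuron of frequency at most $\Lambda$ times $\int\e^{\iu\delta u}\eta(u)\,du=O(\delta^{-s-1})$. Both cases give \eqref{eq:averaged}.
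\end{proof}

\begin{proposition}\label{prop:smoothing}
Let $0\leq r<s<t$ and $n=\lceil t\rceil$, and put $D_h=\sum_{j=0}^n(-1)^j\binom njA_{jh}$. Then
\begin{align}
    \norm{A_hf}_s&\lesssim(\kappa/h)^{s-r}\norm{f}_r,&&0<h\leq1,\label{eq:smoothing}\\
    \norm{D_hf}_s&\lesssim h^{t-s}\norm{f}_t,&&0<h\leq1/n.\label{eq:approximation}
\end{align}
\end{proposition}
\begin{proof}
We have $A_h\psi=\psi_{h,\rho_1}$. Hence \eqref{eq:smoothing} follows from Lemma~\ref{lem:reduction} with $\Lambda_0=\kappa/h$, $\alpha=s$ and $\beta=-1$.

By \eqref{eq:contraction}, $\norm{D_h\psi}_s\lesssim\Lambda^s$. Writing the $n$th difference as an integral of the $n$th derivative, with $v=v_1+\dots+v_n$, we also have
\[D_h\psi(x)=\int\!\!\int_{[0,h]^n}(\ip{x}{w}-|w|u)^n\,\varphi^{(n)}\big((1-v)\ip{x}{w}+b+v|w|u\big)\,dv_1\cdots dv_n\,\rho_1(u)\,du.\]
Expanding the power and applying Lemmas~\ref{lem:minkowski} and~\ref{lem:neuron} gives $\norm{D_h\psi}_s\lesssim(h\Lambda)^n\Lambda^s$. Now use Lemma~\ref{lem:reduction} with $t$ in place of $r$, and with $\Lambda_0=1/h$, $\alpha=s+n$ and $\beta=s$.
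\end{proof}

\subsection{Interpolation and inverse inequalities}\label{sec:interpolation}
\begin{proof}[Proof of point 1 of Theorem~\ref{th:main}]
Since $f=D_hf-\sum_{j=1}^n(-1)^j\binom njA_{jh}f$, Proposition~\ref{prop:smoothing} gives
\[\norm{f}_s\lesssim(\kappa/h)^{s-r}\norm{f}_r+h^{t-s}\norm{f}_t\]
for $h\leq1/n$. For $h>1/n$ the same bound follows from \eqref{eq:basic}. For $f\neq0$, choose $h$ with $h^{t-r}=\kappa^{s-r}\norm{f}_r/\norm{f}_t$.
\end{proof}

\begin{proof}[Proof of point 2 of Theorem~\ref{th:main}]
Polynomials are linear combinations of powers of linear forms, so they have finite norm by Lemma~\ref{lem:neuron}. The map $Q(h)=A_hp$ is a polynomial of degree at most $m$ in $h$, whose coefficients are polynomials in $x$. Let $M=\max_{[0,1]}\norm{Q}_s$ and $h_0=1/(4m^2)$. By \eqref{eq:MB}, we have $\norm{Q(h)}_s\leq\norm{Q(h_0)}_s+M/2$ for $h\leq h_0$. Together with \eqref{eq:smoothing}, this gives
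\[\norm{p}_s\leq M\leq2\max_{h_0\leq h\leq1}\norm{A_hp}_s\lesssim(m^2\kappa)^{s-r}\norm{p}_r.\qedhere\]
\end{proof}

\subsection{Inequalities involving derivatives}\label{sec:derivatives}
\begin{proof}[Proof of point 3 of Theorem~\ref{th:main}]
For fixed $x$, the map $h\mapsto A_hf(x)$ is Lipschitz. For $0<h<1$, the function $f$ is differentiable at $(1-h)x+hy$ for almost every $y\in B$. By dominated convergence, the constant $c=A_1f$ satisfies
\begin{equation}\label{eq:poincare}
    f(x)-c=\int_0^1\!\!\int\ip{x-y}{\nabla f((1-h)x+hy)}\rho(y)\,dy\,dh.
\end{equation}
The right-hand side is unaffected by changing $\nabla f$ on a null set. Denote it by $P_ag$ when $\nabla f$ is replaced by $ag$, with $a\in\R^d$ and $g$ a scalar function. For a smooth neuron, Lemma~\ref{lem:kernel} gives
\[P_a\psi=\int_0^1\big(\ip{\cdot}{a}\,\psi_{h,\rho_1}-\ip{e_w}{a}\,\psi_{h,u\rho_1}\big)\,dh.\]
Here $|\ip{e_w}{a}|\leq\norm{a}$, because $e_w\in\X$. We integrate \eqref{eq:averaged}, splitting at $h=\kappa/\Lambda$ if $\Lambda>\kappa$, and obtain
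\[\norm{P_a\psi}_s\lesssim\norm{a}\min\{\Lambda^s,\kappa\Lambda^{s-1}\}.\]
Lemma~\ref{lem:reduction} with $\Lambda_0=\kappa$, $\alpha=s$ and $\beta=s-1$ yields $\norm{P_ag}_s\lesssim\kappa^{s-r}\norm{a}\norm{g}_r$. In the spectral case this extends to complex $a$ by taking real and imaginary parts. Inserting a representation of $\nabla f$ into \eqref{eq:poincare} and using Lemma~\ref{lem:minkowski}, we get $\norm{f-c}_s\lesssim\kappa^{s-r}\norm{\nabla f}_r$. Finally, $\norm{f-f(0)}_s\leq2\norm{f-c}_s$ by \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of point 4 of Theorem~\ref{th:main}]
We first solve the Poisson equation for each neuron of order $s-2$. For $(w,b)\in\Sigma$ with $\norm{w}\geq\frac14$, and for $\norm{\xi}\geq\frac14$, we take the solutions
\[\frac{\repu_s(\ip{x}{w}+b)}{s(s-1)|w|^2}\qquad\text{and}\qquad-\frac{\e^{\iu\ip{x}{\xi}}}{|\xi|^2}.\]
Their norms of order $s$ are at most $16\kappa^2$ and $25\kappa^2(1+\norm{\xi})^{s-2}$.

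Every remaining neuron has the form $g(\ip{x}{e})$ with $\norm{e}=1$, where each derivative of $g$ is bounded on $[-2,2]$ uniformly in the parameters. For $\repu$ neurons this holds because $|\norm{w}z+b|\geq\frac14$ on that interval. Let $G''=g$ with $G(0)=G'(0)=0$, and take the solution $|e|^{-2}(\chi G)(\ip{x}{e})$. Its norm is $\lesssim\kappa^2$ by Lemma~\ref{lem:neuron}.

Integrating these solutions against a nearly optimal representation of $\Delta f$ gives a continuous function $U$ with $\Delta U=\Delta f$ and $\norm{U}_s\lesssim\kappa^2\norm{\Delta f}_{s-2}$. The function $f-U$ is harmonic in the interior of $\X$. Since $\rho$ is radial with integral one, the mean value property gives $(f-U)(x/2)=A_{1/2}(f-U)(x)$ in the interior, and by continuity on $\X$. Thus
\[f(\cdot/2)=A_{1/2}f+U(\cdot/2)-A_{1/2}U.\]
The three terms are bounded by \eqref{eq:smoothing}, \eqref{eq:basic} and \eqref{eq:contraction}.
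\end{proof}

\section{Barron norms of polynomials on the cube}\label{sec:cube}
In this section $\X$ is a cube, so $\norm{\cdot}$ is the $\ell^1$ norm. Section~\ref{sec:spectral} reduces Theorem~\ref{th:example} to the spectral norms. Section~\ref{sec:hadamard} constructs the representation of small mass, and Section~\ref{sec:threshold} uses it to build $p_d$.

\subsection{Reduction to spectral Barron spaces}\label{sec:spectral}
For integer $s$, the first part of the next lemma is due to \citet{wu}. The second part says that the loss of one order in the converse embedding does not occur for homogeneous polynomials.

\begin{lemma}\label{lem:comparison}
If $0<\sigma<s$, then $\norm{f}_{\FS_\sigma}\lesssim\norm{f}_{\B_s}$. If $s>0$ and $p$ is a real homogeneous polynomial of degree $m$, then $\norm{p}_{\B_s}\lesssim\norm{p}_{\FS_s}$, with a constant depending on $s$ and $m$.
\end{lemma}
\begin{proof}
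By \eqref{eq:dyadic} and Lemma~\ref{lem:neuron}, a $\repu_s$ neuron with parameters in $\Sigma$ has $\FS_\sigma$ norm $\lesssim\sum_{j\geq0}2^{j(\sigma-s)}$. Lemma~\ref{lem:minkowski} gives the first claim.

For the second, choose a real $\eta\in C_c^\infty((0,1))$ with $\int\lambda^m\eta(\lambda)\,d\lambda=1$. The function $\varphi(z)=\int\e^{\iu\lambda z}\eta(\lambda)\,d\lambda$ is Schwartz. If $\nu$ is a spectral representation of $p$, then
\[p(x)=\int p(\lambda x)\eta(\lambda)\,d\lambda=\int\varphi(\ip{x}{\xi})\,d\nu(\xi),\qquad x\in\X.\]
Take real parts and apply Lemmas~\ref{lem:minkowski} and~\ref{lem:neuron}.
\end{proof}

Fix $s>0$. By Lemma~\ref{lem:neuron}, each coordinate function has $\FS_s$ norm at most some $C_0=C_0(s)\geq1$. By submultiplicativity, a homogeneous polynomial of degree $m$ satisfies
\begin{equation}\label{eq:coefficients}
    \norm{p}_{\FS_s}\leq C_0^m|p|_1.
\end{equation}
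This bound will provide the representation with small frequencies.

\subsection{Networks with Hadamard weights}\label{sec:hadamard}
Let $N=2^q$, and index the coordinates of $\R^N$ by $\mathbb{F}_2^q$. The Hadamard matrix $H=((-1)^{l\cdot g})_{l,g}$ is symmetric with $H^2=NI$. We denote its rows by $H_l$. For $k\in\N$ and $\gamma\in\R^N$ define
\begin{equation}
    V_\gamma(x)=\sum_l\gamma_l\prod_{i=1}^k\frac{\ip{x^i}{H_l}}{N},\qquad x=(x^1,\dots,x^k)\in[-1,1]^{kN}.
\end{equation}
At the vertex $\mathbf{H}_l=(H_l,\dots,H_l)$ we have $V_\gamma(\mathbf{H}_l)=\gamma_l$. If $\gamma=Hc$, expanding the product gives
\begin{equation}\label{eq:expansion}
    V_\gamma=\sum_gc_gz_g,\qquad z_g(x)=N^{1-k}\sum_{g_1+\dots+g_k=g}x^1_{g_1}\cdots x^k_{g_k},\qquad|z_g|_1=1.
\end{equation}

Let $\norm{\cdot}_*$ be defined like $\norm{\cdot}_{\FS_s}$, but with the weight $(1+\norm{\xi}/\sqrt N)^s$. This norm is submultiplicative, does not increase when unused variables are added, and satisfies
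\begin{equation}\label{eq:star}
    \norm{f}_*\leq\norm{f}_{\FS_s}\leq N^{s/2}\norm{f}_*.
\end{equation}
Estimating the $N$ terms of $V_\gamma$ separately gives $\norm{V_\gamma}_*\lesssim N\norm{\gamma}_{\ell^\infty}$. The next proposition is the central step of the construction. It shows that, for large $k$, all $N$ terms together cost little more than one.

\begin{proposition}\label{prop:hadamard}
We have $\norm{V_\gamma}_*\lesssim N^{2/k}\norm{\gamma}_{\ell^\infty}$, with a constant depending only on $k$ and $s$.
\end{proposition}
\begin{proof}
Assume $\norm{\gamma}_{\ell^\infty}\leq1$. Put $y_{il}=\ip{x^i}{H_l}/N$, so that $\sum_{i,l}y_{il}^2=|x|^2/N$. For $\beta\in\R$ consider
\begin{equation}\label{eq:riesz}
    \Phi_\beta=\prod_l\Big(1+\iu^k\beta\gamma_l\prod_{i=1}^ky_{il}\Big)=\sum_{j=0}^N(\iu^k\beta)^jE_j,\qquad
    E_j=\sum_{|S|=j}\;\prod_{l\in S}\Big(\gamma_l\prod_{i=1}^ky_{il}\Big).
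\end{equation}
Then $E_1=V_\gamma$. We bound $\Phi_\beta$, then the terms of high degree, and then extract $E_1$.

\emph{Step 1: $\norm{\Phi_\beta}_*\lesssim1$ for $|\beta|\leq N^{-1/k}$.} Let $Z_{il}$ be independent standard Gaussians. Put $Z_l=(Z_{1l},\dots,Z_{kl})$ and $W_l=\prod_iZ_{il}$. Define the random frequency $\xi=(\xi^1,\dots,\xi^k)$ by $\xi^i=\frac1N\sum_lZ_{il}H_l$. Then $\ip{x}{\xi}=\sum_{i,l}y_{il}Z_{il}$. The identities $\E\,\e^{\iu yZ_{il}}=\e^{-y^2/2}$ and $\E\,Z_{il}\e^{\iu yZ_{il}}=\iu y\e^{-y^2/2}$ give
\begin{equation}\label{eq:gaussian}
    \Phi_\beta(x)=\e^{|x|^2/(2N)}\;\E\Big[\e^{\iu\ip{x}{\xi}}\prod_l(1+\beta\gamma_lW_l)\Big].
\end{equation}
The polynomial $|x|^2/(2N)$ has coefficient sum $k/2$. By \eqref{eq:coefficients} and the exponential series, the first factor has norm at most $\exp(kC_0^2/2)$.

For the second factor, note that $\norm{\xi}\leq\sqrt{kN}|\xi|=\sqrt k|Z|$, so $(1+\norm{\xi}/\sqrt N)^s\lesssim\e^{|Z|^2/(4N)}$. Its norm is therefore at most a constant times
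\begin{equation}\label{eq:mass}
    \prod_l\E\big[\e^{|Z_l|^2/(4N)}\,|1+\beta\gamma_lW_l|\big].
\end{equation}
For real $v$ we have $\e^{v/N}\leq1+\e^v/N$ and $|1+v|\leq1+v+2|v|^k$. Since $\E W_l=0$, each factor in \eqref{eq:mass} is at most
\[1+2|\beta|^k\,\E|W_l|^k+\frac1N\E\big[\e^{|Z_l|^2/4}(1+|W_l|)\big]\leq1+\frac{C_k}{N}.\]
The product is at most $\e^{C_k}$.

\emph{Step 2: $\norm{E_j}_*\leq2^{-j}$ for $j\geq J:=\lceil4\e C_0^2N^{1/k}\rceil$.} For a real homogeneous polynomial $P=\sum_\alpha P_\alpha x^\alpha$, the number $P(\partial)P=\sum_\alpha\alpha!P_\alpha^2$ is invariant under orthogonal changes of variables. The variables $\sqrt Ny_{il}$ are orthonormal coordinates. In them, $E_j$ is a sum of $\binom Nj$ distinct multilinear monomials with coefficients of modulus at most $N^{-kj/2}$. Hence $E_j(\partial)E_j\leq\binom NjN^{-kj}$.

In the original variables, each monomial $x^\alpha$ of $E_j$ has degree $j$ in each of the $k$ blocks. By the multinomial theorem, the sum of $1/\alpha!$ over such $\alpha$ is $(N^j/j!)^k$. The Cauchy--Schwarz inequality gives
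\begin{equation}
    |E_j|_1^2\leq\binom Nj\frac1{(j!)^k}\leq\big(N(\e/j)^k\big)^j.
\end{equation}
By \eqref{eq:coefficients}, $\norm{E_j}_*\leq\big(N(\e C_0^2/j)^k\big)^{j/2}\leq2^{-j}$ for $j\geq J$.

\emph{Step 3.} Let $Q(\beta)$ be the sum of the terms with $j\leq J$ in \eqref{eq:riesz}. By Steps 1 and 2, $\norm{Q(\beta)}_*\lesssim1$ for $|\beta|\leq N^{-1/k}$. Bernstein's inequality \eqref{eq:MB}, rescaled to this interval, gives
\[\norm{V_\gamma}_*=\norm{Q'(0)}_*\lesssim JN^{1/k}\lesssim N^{2/k}.\qedhere\]
\end{proof}

\subsection{Polynomials with a prescribed threshold}\label{sec:threshold}
If $\gamma$ is random, then $V_\gamma$ fits random labels at $N$ points. By the usual Rademacher complexity bound \citep{bach,emw}, its ReLU norm is then at least about $\sqrt N$. This corresponds to $\tau=1$. To reach every $\tau$, we average products of such polynomials over the words of a random linear code.

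We write $\lessapprox$ for an inequality up to a factor $C\log^CN$, where $C$ depends only on $\tau$, $n$, $k$ and $s$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:labels}
Let $\tau>0$, and let $n\geq\tau+2$ be an even integer. For all large $N=2^q$ there are $R\in\N$ and vectors $c^1,\dots,c^R\in\R^N$ such that, with $\gamma^u=Hc^u$,
\begin{enumerate}
    \item[(i)] $\norm{\gamma^u}_{\ell^\infty}\lessapprox1$ and $|\gamma^u|^2\geq N/2$ for all $u$;
    \item[(ii)] $\sum_{g_1,\dots,g_n}\big|\frac1R\sum_uc^u_{g_1}\cdots c^u_{g_n}\big|\lessapprox N^{\tau/2}$;
    \item[(iii)] the functions $F_u(\xi)=\frac1N\sum_l\gamma^u_l\e^{\iu\ip{H_l}{\xi}}$ satisfy
    \[\sum_u|F_u(\xi)|^n\lessapprox\Big(\frac{1+\norm{\xi}}{\sqrt N}\Big)^\sigma\qquad\text{for all }\xi\in\R^N\text{ and }0\leq\sigma\leq\tau.\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:example}]
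Fix an even $n\geq\tau+2$ and an integer $k\geq2$ with $2n/(k-1)\leq\epsilon/4$. Let $N$ be the largest power of two with $nkN\leq d$, so that $N\asymp d$. Split the first $nkN$ variables into groups $\mathbf{x}_1,\dots,\mathbf{x}_n\in[-1,1]^{kN}$. With the vectors of Lemma~\ref{lem:labels}, define
\begin{equation}
    p_d(x)=\frac1R\sum_{u=1}^R\prod_{j=1}^nV_{\gamma^u}(\mathbf{x}_j).
\end{equation}
This polynomial is multilinear and homogeneous of degree $m=nk$. It does not depend on $s$.

\emph{Upper bounds.} Let $s>0$. By \eqref{eq:expansion} and (ii), $|p_d|_1\lessapprox N^{\tau/2}$. By Proposition~\ref{prop:hadamard} and (i), $\norm{p_d}_*\lessapprox N^{2n/k}$. Hence \eqref{eq:coefficients} and \eqref{eq:star} give
\[\norm{p_d}_{\FS_s}\lessapprox\min\{N^{\tau/2},N^{s/2+\epsilon/4}\}.\]
Each first partial derivative of $V_\gamma$ equals $N^{-1}V_{\gamma'}$, formed with the other $k-1$ blocks and with $\gamma'_l=\pm\gamma_l$. Summing over the $nkN$ variables gives
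\[\sum_{i=1}^d\norm{\partial_ip_d}_{\FS_s}\lessapprox N^{s/2+2n/(k-1)}\leq N^{s/2+\epsilon/4}.\]
By Lemma~\ref{lem:comparison}, both bounds also hold for $\B_s$. For $s=0$ we use \eqref{eq:basic} and the bounds at order $\epsilon$. This proves the upper bounds in \eqref{eq:profile}.

\emph{Lower bound.} Consider the linear combination of point evaluations
\[Lf=\frac1{N^n}\sum_{u=1}^R\;\sum_{l_1,\dots,l_n}\gamma^u_{l_1}\cdots\gamma^u_{l_n}\,f(\mathbf{H}_{l_1},\dots,\mathbf{H}_{l_n},0).\]
Since $V_\gamma(\mathbf{H}_l)=\gamma_l$ and $n$ is even, keeping only the diagonal terms and using (i) gives
\[Lp_d=\frac1R\sum_{u,u'}\Big(\frac{\ip{\gamma^u}{\gamma^{u'}}}{N}\Big)^n\geq2^{-n}.\]
For $\xi\in\R^d$, let $\xi_{(j)}\in\R^N$ be the sum of the $k$ blocks in the $j$th group of $\xi$. Then $\norm{\xi_{(j)}}\leq\norm{\xi}$. By the inequality of arithmetic and geometric means and (iii),
\[|L\e^{\iu\ip{\cdot}{\xi}}|=\Big|\sum_u\prod_{j=1}^nF_u(\xi_{(j)})\Big|\leq\frac1n\sum_{j=1}^n\sum_u|F_u(\xi_{(j)})|^n\lessapprox N^{-\sigma/2}(1+\norm{\xi})^\sigma\]
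for $0\leq\sigma\leq\tau$. Applying $L$ to any spectral representation of $p_d$ shows that $N^{\sigma/2}\lessapprox\norm{p_d}_{\FS_\sigma}$.

Given $s>0$, choose $0<\sigma<\min(s,\tau)$ with $\sigma\geq\min(s,\tau)-\epsilon$. For both families of norms we have $\norm{p_d}_{\FS_\sigma}\lesssim\norm{p_d}_s$, by \eqref{eq:basic} and Lemma~\ref{lem:comparison}. This proves the lower bound for $s>0$. For $s=0$, point 2 of Theorem~\ref{th:main} gives $\norm{p_d}_0\gtrsim d^{-\tau/2}\norm{p_d}_\tau\gtrsim d^{-\epsilon}$.
\end{proof}

\section{Sharpness of the inequalities}\label{sec:sharp}
Besides $p_d$ we need one elementary example, valid on any $\X$. Let $\norm{w}=1$ and $\chi_\Lambda(x)=\chi(\Lambda\ip{x}{w})$. For $s\geq0$, $c\geq0$ and $\Lambda\geq2s+2$,
\begin{equation}\label{eq:bump}
    \norm{c+\chi_\Lambda}_s\asymp c+\Lambda^s.
\end{equation}
The upper bound is Lemma~\ref{lem:neuron}, and the norm is at least $c$ by \eqref{eq:basic}. For the remaining bound, let $n=\lfloor s\rfloor+1$ and $h=2/\Lambda$, and pick $y\in\X$ with $\ip{y}{w}=1$. Every $f$ satisfies
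\[\Big|\sum_{j=0}^n(-1)^j\binom njf(jhy)\Big|\lesssim h^s\norm{f}_s.\]
For $\repu_s$ neurons this follows from homogeneity, since the $n$th difference of $\repu_s$ with unit step is bounded. For exponentials it follows from $|1-\e^{\iu v}|^n\lesssim|v|^s$. For $f=c+\chi_\Lambda$ the left-hand side equals one, which proves \eqref{eq:bump}.

\begin{proof}[Proof of the sharpness in Theorem~\ref{th:main}]
Take $p_d$ from Theorem~\ref{th:example} with $\tau=s$. Then
\[\frac{\norm{p_d}_s}{\norm{p_d}_r^\theta\norm{p_d}_t^{1-\theta}}\gtrsim d^{\frac{\theta(s-r)}2-2\epsilon},\qquad
\frac{\norm{p_d}_s}{\norm{p_d}_r+\norm{\nabla p_d}_r}\gtrsim d^{\frac{s-r}2-2\epsilon}.\]
The degree $m$ does not depend on $d$. We have $p_d(0)=0$ and $p_d(\cdot/2)=2^{-m}p_d$ by homogeneity, and $\Delta p_d=0$ by multilinearity. Since $\epsilon$ is arbitrary, the factor $\kappa^{s-r}$ cannot be replaced by a smaller power in any of the four points.

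For the factor $\kappa^2$ in point 4, take $f=\chi_\Lambda$ with $w=(1/d,\dots,1/d)$. By \eqref{eq:bump} and Lemma~\ref{lem:neuron},
\[\norm{f(\cdot/2)}_s\gtrsim\Lambda^s,\qquad\norm{f}_r\lesssim\Lambda^r,\qquad\norm{\Delta f}_{s-2}\lesssim\Lambda^s/d.\]
Letting $\Lambda\to\infty$ shows that the coefficient of $\norm{\Delta f}_{s-2}$ must be $\gtrsim d$.
\end{proof}

The same examples show that no further dimension-free multiplicative inequalities exist. On the cube, all of them follow from the embeddings of \citet{heeringa}. On the ball, all of them follow from the embeddings and point 1 of Theorem~\ref{th:main}.

\begin{corollary}\label{cor:all}
Let $0\leq s_0<\dots<s_J$, and let $\alpha_0,\dots,\alpha_J\in\R$ have sum zero. Consider the statement that $\prod_j\norm{f}_{s_j}^{\alpha_j}$ is bounded over all $d$ and all $f$ with $0<\norm{f}_{s_J}<\infty$.
\begin{enumerate}
    \item On cubes, it holds if and only if $\sum_{j\geq i}\alpha_j\leq0$ for every $i$.
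    \item On Euclidean balls, it holds if and only if $\sum_{j\geq i}\alpha_j(s_j-s_i)\leq0$ for every $i$.
\end{enumerate}
\end{corollary}
\begin{proof}
Put $a_j=\log\norm{f}_{s_j}$. Let $b_0$ be the first slope of the polygonal line through the points $(s_j,a_j)$, and for $0<i<J$ let $b_i$ be its change of slope at $s_i$. Summation by parts gives
\[\sum_j\alpha_ja_j=\sum_{i=1}^J(a_i-a_{i-1})\sum_{j\geq i}\alpha_j=\sum_{i=0}^{J-1}b_i\sum_{j\geq i}\alpha_j(s_j-s_i).\]
By \eqref{eq:basic}, the numbers $a_i-a_{i-1}$ and $b_0$ are uniformly bounded below. On balls, so are the other $b_i$, by point 1 of Theorem~\ref{th:main}. Hence both conditions are sufficient.

For necessity on cubes, let $i\geq1$ and take $f=d^{s_{i-1}/2+2\epsilon}+p_d$ with $\tau=s_i$ and $\epsilon$ small. For large $d$, the norm $\norm{f}_{s_j}$ is $d^{s_{i-1}/2+O(\epsilon)}$ if $j<i$, and $d^{s_i/2+O(\epsilon)}$ if $j\geq i$. The product is unbounded if $\sum_{j\geq i}\alpha_j>0$. On balls, take $f=\Lambda^{s_i}+\chi_\Lambda$. By \eqref{eq:bump}, $\norm{f}_{s_j}\asymp\Lambda^{\max(s_i,s_j)}$, and we let $\Lambda\to\infty$.
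\end{proof}

\section{Discussion and conclusion}
We have tested the analogy between the $\repu$ hierarchy and the Sobolev scale on four estimates that raise the order. The outcome depends on the geometry of the inputs. With Euclidean inputs and weights, all four are dimension-free. With inputs in the cube and $\ell^1$ weights, the price is $\sqrt d$ per order.

This matters for the choice of activation function. On the ball, all $\repu$ orders represent a polynomial of bounded degree at comparable cost. On the cube, replacing the ReLU by the squared ReLU can multiply that cost by almost $\sqrt d$. It also matters for transferring results from $\R^d$ to a bounded domain. Since H\"older's inequality holds for each fixed spectral measure, Theorem~\ref{th:example} shows that a function on the cube need not have an extension that is optimal, up to dimension-free factors, for two orders at once.

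Several questions remain. We have determined the exponents of $d$, but not the factor $d^{o(1)}$. The degree of $p_d$ grows as $\epsilon\to0$, and we do not know the best exponent in point 2 for a given degree. Point 3 stops short of $s=r+1$. For the spectral norms the proof includes this endpoint, because the spectral case of Lemma~\ref{lem:reduction} only needs $\beta\leq r\leq\alpha$. For the $\repu$ norms we leave it open. Finally, we have not determined the best constants for other domains, such as the $\ell^p$ balls.

\appendix
\section{Smooth neuron and random label proofs}\label{app}
Here we give the two proofs that were postponed.

\begin{proof}[Proof of Lemma~\ref{lem:neuron}]
By scaling we may assume $\norm{a}=1$.

\emph{Spectral norms.} For $j=0$ the claim is immediate if $\varphi(z)=\e^{\iu z}$. If $\varphi$ is a Schwartz function, Fourier inversion gives
\[\norm{\psi}_{\FS_s}\leq\int|\hat\varphi(\lambda)|(1+|\lambda|\norm{w})^s\,d\lambda\lesssim\Lambda^s.\]
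On $\X$, the function $\ip{x}{a}$ is a smooth neuron with profile $z\chi(z)$ and frequency $2$. The case $j\geq1$ follows by submultiplicativity.

\emph{$\repu$ norms, $j=0$.} Let $s\geq0$ and $M=\lceil s\rceil+2$. We prove the stronger statement that every smooth real $\varphi\in W^{M,1}(\R)$ satisfies
\begin{equation}\label{eq:ridge}
    \norm{\varphi(\ip{\cdot}{w}+b)}_{\B_s}\lesssim\norm{\varphi}_{W^{M,1}}\Lambda^s.
\end{equation}
Assume $\norm{\varphi}_{W^{M,1}}=1$ and put $g(z)=\chi(z)\varphi(\Lambda z+b)$. Then $\norm{g^{(i)}}_{L^1}\lesssim\Lambda^{i-1}$ for $0\leq i\leq M$. The kernels $I_\alpha=\repu_{\alpha-1}/\Gamma(\alpha)$, $\alpha\geq1$, satisfy $I_\alpha*I_{\alpha'}=I_{\alpha+\alpha'}$ and $I_M*g^{(M)}=g$. Take $\alpha=M-s-1$ and $G=I_\alpha*g^{(M)}$. Then $G$ vanishes on $(-\infty,-2]$, and $g=I_{s+1}*G$. Thus on $\X$,
\[\varphi(\ip{x}{w}+b)=g(\ip{x}{w}/\Lambda)=\frac1{\Gamma(s+1)}\int_{-2}^1G(u)\repu_s(\ip{x}{w/\Lambda}-u)\,du.\]
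It remains to show that $\norm{G}_{L^1}\lesssim\Lambda^s$. Write $I_\alpha=K_0+K_1$ with $K_0=I_\alpha\chi(\Lambda\,\cdot)$. The function $K_1$ is smooth, and $K_1^{(M)}(u)=O(u^{-s-2})$ as $u\to\infty$. Scaling gives $\norm{K_0}_{L^1}\lesssim\Lambda^{-\alpha}$ and $\norm{K_1^{(M)}}_{L^1}\lesssim\Lambda^{M-\alpha}$. Therefore
\[\norm{G}_{L^1}\leq\norm{K_0}_{L^1}\norm{g^{(M)}}_{L^1}+\norm{K_1^{(M)}}_{L^1}\norm{g}_{L^1}\lesssim\Lambda^{M-\alpha-1}=\Lambda^s.\]

\emph{$\repu$ norms, $j\geq1$.} The function $\Psi(z_1,z_2)=\varphi(z_1)z_2^j\chi(z_2)$ is Schwartz on $\R^2$. Fourier inversion in polar coordinates gives
\[\Psi(z)=\int_0^\pi q_\vartheta(z_1\cos\vartheta+z_2\sin\vartheta)\,d\vartheta,\qquad\hat q_\vartheta(\lambda)=|\lambda|\,\hat\Psi(\lambda\cos\vartheta,\lambda\sin\vartheta).\]
The functions $q_\vartheta$ are real and smooth. For each $i\geq0$, the function $\lambda^i\hat q_\vartheta(\lambda)$ is bounded in $H^1(\R)$ uniformly in $\vartheta$. By Plancherel's theorem and the Cauchy--Schwarz inequality, $q_\vartheta$ is uniformly bounded in $W^{M,1}(\R)$. On $\X$,
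\[\ip{x}{a}^j\psi(x)=\Psi(\ip{x}{w}+b,\ip{x}{a})=\int_0^\pi q_\vartheta\big(\ip{x}{w\cos\vartheta+a\sin\vartheta}+b\cos\vartheta\big)\,d\vartheta.\]
The frequencies here are at most $2\Lambda$, so \eqref{eq:ridge} and Lemma~\ref{lem:minkowski} give the claim. For Schwartz profiles, all constants involve only finitely many Schwartz seminorms of $\varphi$.
\end{proof}

The second proof uses the restricted isometry property of subsampled Hadamard matrices, due to \citet{rv}, in the form given in \citep[Theorem 12.31]{foucart}. We need only its upper half. There is an absolute constant $c>0$ with the following property. Let $A$ be an $N\times R$ matrix whose rows are drawn independently and uniformly from the rows of the $R\times R$ Hadamard matrix. Then, with probability at least $1-R^{-\log^3R}$,
\begin{equation}\label{eq:rip}
    |Av|^2\leq2N|v|^2\quad\text{for all $v$ with at most $cN/\log^4R$ nonzero entries.}
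\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
Let $R=2^{q'}$ satisfy $N^{(n-\tau)/2}\leq R<2N^{(n-\tau)/2}$. Then $N\leq R\leq2N^{n/2}$. We let the index $u$ range over $\mathbb{F}_2^{q'}$. For each $g\in\mathbb{F}_2^q$ draw a uniform $v_g\in\mathbb{F}_2^{q'}$ and a standard Gaussian $\zeta_g$, all independently. Put
\[A_{gu}=(-1)^{u\cdot v_g},\qquad c^u_g=N^{-1/2}\zeta_gA_{gu}.\]
Since $H/\sqrt N$ is orthogonal, each $\gamma^u=Hc^u$ is a standard Gaussian vector, and $|\gamma^u|=|\zeta|$. By Gaussian tail bounds and the law of large numbers, (i) and $\norm{\zeta}_{\ell^\infty}\lessapprox1$ hold with probability $1-o(1)$.

\emph{Property (ii).} By orthogonality of characters,
\[\frac1R\sum_uc^u_{g_1}\cdots c^u_{g_n}=N^{-n/2}\,\zeta_{g_1}\cdots\zeta_{g_n}\,\mathbf{1}[v_{g_1}+\dots+v_{g_n}=0].\]
If some index occurs an odd number of times in $(g_1,\dots,g_n)$, the indicator has expectation $1/R$. There are at most $n^nN^{n/2}$ other tuples. With probability at least $\frac12$, the number of nonzero indicators is therefore at most
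\[2(N^n/R+n^nN^{n/2})\lesssim N^{(n+\tau)/2}.\]
Together with the bound on $\zeta$, this gives (ii).

\emph{A bound for each $F_u$.} Let $\varphi$ be one of $\pm\cos$ and $\pm\sin$, and let $\Lambda\in\{1,\dots,\lceil\sqrt N\rceil\}$. Since $\varphi$ is $1$-Lipschitz, the Sudakov--Fernique inequality gives
\[\E\sup_{\norm{\xi}\leq\Lambda}\sum_l\gamma^u_l\varphi(\ip{H_l}{\xi})\leq\E\sup_{\norm{\xi}\leq\Lambda}\ip{H\gamma^u}{\xi}=\Lambda\,\E\norm{H\gamma^u}_{\ell^\infty}\leq\Lambda\sqrt{2N\log(2N)}.\]
The first supremum is a $\sqrt N$-Lipschitz function of $\gamma^u$. By Gaussian concentration \citep{blm}, it exceeds its mean by $\sqrt{2nN\log N}$ with probability at most $N^{-n}$. There are $O(N^{(n+1)/2})$ triples $(u,\varphi,\Lambda)$, and $|F_u|\leq\norm{\gamma^u}_{\ell^\infty}$ everywhere. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:single}
    \max_u|F_u(\xi)|\lessapprox\delta(\xi):=\min\Big\{1,\frac{1+\norm{\xi}}{\sqrt N}\Big\}\qquad\text{for all }\xi\in\R^N.
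\end{equation}

\emph{Property (iii).} For large $N$, the preceding events and \eqref{eq:rip} occur together with positive probability. Fix such an outcome and a $\xi\in\R^N$. Let $S$ index the $\lfloor cN/\log^4R\rfloor$ largest of the numbers $|F_u(\xi)|$.

The vectors $\gamma^u$ are the columns of $N^{-1/2}H\operatorname{diag}(\zeta)A$. By \eqref{eq:rip}, the columns in $S$ form a matrix of operator norm at most $\sqrt{2N}\norm{\zeta}_{\ell^\infty}$. Each $F_u(\xi)$ is the pairing of $\gamma^u$ with the same vector of Euclidean length $N^{-1/2}$. Thus
\[\sum_{u\in S}|F_u(\xi)|^2\leq2\norm{\zeta}_{\ell^\infty}^2\lessapprox1.\]
By the choice of $S$, it follows that $|F_u(\xi)|^2\lessapprox1/|S|\lessapprox1/N$ for $u\notin S$. Using \eqref{eq:single} for $u\in S$, we obtain
\[\sum_u|F_u(\xi)|^n\lessapprox\delta(\xi)^{n-2}+RN^{-n/2}\lesssim\delta(\xi)^{n-2}+N^{-\tau/2}.\]
For $0\leq\sigma\leq\tau\leq n-2$, both terms are at most $((1+\norm{\xi})/\sqrt N)^\sigma$.
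\end{proof}

\end{document}
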